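# A One-Induction Proof of the Comparisons among Positive-Negative, Positive-Unlabeled, and Negative-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Niu, du Plessis, Sakai and Sugiyama showed that, with enough *unlabeled* (U) data, PU or NU learning almost always has a smaller estimation error bound than learning from *positive* (P) and *negative* (N) data. Their proof rests on McDiarmid's inequality, symmetrization and the contraction lemma. We replace all three by one short induction on the number of observations, which needs no ghost sample and no union bound. Both of their main results follow, with their constants or smaller ones.

## 1. Introduction

A binary classifier can be trained by unbiased risk minimization from any two of P, N and U data, if the class prior is known and the loss is symmetric (du Plessis et al., 2014). Niu et al. (2016a) compared the resulting learners through their *estimation error bounds*; a revised version is Niu et al. (2016b). Ranking the bounds is algebra. The work lies in proving that they hold.

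The established proof goes through the sample three times. A martingale argument gives *concentration* (McDiarmid, 1989). A ghost sample gives *symmetrization* (Koltchinskii, 2001; Bartlett & Mendelson, 2002). An induction over the coordinates gives *contraction* (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). This is the simplest earlier proof we know of. It is the textbook route (Mohri et al., 2012; Bach, 2024), and recent work on PU learning still follows it (Zavitsanos & Paliouras, 2026).

In this paper, we go through the sample once. Each centered loss term is exchanged directly for a Rademacher term of the decision function. The exchange splits a supremum into two halves and evaluates both at the *same* observation, so no independent copy of the data is needed. We obtain the following:

- One risk bound covers all six learners of Niu et al. (2016a) and implies each of their six estimation error bounds (Theorem 3).
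- Their first main result, that PU or NU learning eventually beats PN learning in these bounds, follows by a subtraction (Theorem 1).
- Their second main result, on single-expectation learners, follows without its four-case analysis (Theorem 2).

Several ideas are borrowed, and each is proved where it is used. Carrying an arbitrary offset, and dropping an absolute value by exchanging two functions, come from the contraction proof of Meir & Zhang (2003); see also Maurer (2016). The stepwise control of an exponential moment is that of Hoeffding (1963) and Azuma (1967). Suprema mixing observed losses with Rademacher terms appear in online learning (Rakhlin et al., 2012). Working with excess losses is standard (Koltchinskii, 2006). Our contribution is the halving step and the single induction built on it. We have not seen this argument elsewhere, although so elementary a step may be folklore.

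Sections 2 and 3 fix the settings and the estimators. Section 4 states the main results, Section 5 states the tools, and Section 6 contains the proofs.

## 2. Problem Settings

Let $(X,Y)\in\mathbb R^d\times\{\pm1\}$ have class prior $\pi=\Pr(Y=+1)\in(0,1)$, class-conditional densities $p_\pm$, and marginal $p=\pi p_++(1-\pi)p_-$. The P, N and U data are independent i.i.d. samples from $p_+,p_-,p$, of sizes $n_+,n_-,n_{\rm u}\ge1$. Put

$$n_{\rm pn}=n_++n_-,\qquad n_{\rm pu}=n_++n_{\rm u},\qquad n_{\rm nu}=n_-+n_{\rm u},$$

$$\tau_{\rm pn}=n_+/n_{\rm pn},\qquad \tau_{\rm pu}=n_+/n_{\rm pu},\qquad \tau_{\rm nu}=n_{\rm u}/n_{\rm nu}.$$

The loss $\ell:\mathbb R\times\{\pm1\}\to[0,1]$ is $L$-Lipschitz in its first argument[^1] and satisfies the *symmetric condition*

$$\ell(t,+1)+\ell(t,-1)=1.\tag{1}$$

The *risk* of a decision function $g:\mathbb R^d\to\mathbb R$ is $R(g)=\mathbb E[\ell(g(X),Y)]$, and $g^*$ minimizes it over a given class $\mathcal G$. As in Niu et al. (2016a), minimizers are taken to exist and suprema to be measurable.

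[^1]: The range $[0,1]$ is the one used in the original proofs. For a range of length $M$, multiply $\sqrt{2\ln(1/\delta)}$ by $M$ throughout.

## 3. Unbiased Estimators to the Risk

In each setting, $m_+$ points from a density $q_+$ are labeled $+1$, and $m_-$ points from a density $q_-$ are labeled $-1$. The *double-expectation estimator* (DEE) is

$$c_0+\sum_{z=\pm1}\frac{c_z}{m_z}\sum_{x\text{ labeled }z}\ell(g(x),z),$$

with the following parameters.

| Setting | DEE | SEE | $c_0$ | $(c_+,q_+,m_+)$ | $(c_-,q_-,m_-)$ |
|---|---|---|---|---|---|
| PN | $\widehat R_1$ | $\widehat R_2$ | $0$ | $(\pi,p_+,n_+)$ | $(1-\pi,p_-,n_-)$ |
| PU | $\widehat R_3$ | $\widehat R_4$ | $-\pi$ | $(2\pi,p_+,n_+)$ | $(1,p,n_{\rm u})$ |
| NU | $\widehat R_5$ | $\widehat R_6$ | $\pi-1$ | $(1,p,n_{\rm u})$ | $(2-2\pi,p_-,n_-)$ |

The *single-expectation estimator* (SEE) instead draws $m=m_++m_-$ i.i.d. pairs $(x,z)$, where the label $z$ has probability $\tau_z=m_z/m$ and $x\mid z\sim q_z$. It equals

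$$c_0+\frac1m\sum_{(x,z)}\frac{c_z}{\tau_z}\,\ell(g(x),z).$$

Its largest weight, $\eta=\max_z c_z/\tau_z$, is written $\eta_{\rm pn}$, $\eta_{\rm pu}$ or $\eta_{\rm nu}$ according to the setting.

All six estimators are unbiased. With $R_\pm=\mathbb E_{p_\pm}[\ell(g(X),\pm1)]$, we have $\mathbb E\widehat R_1=\pi R_++(1-\pi)R_-=R$. By (1),

$$\mathbb E\widehat R_3=-\pi+2\pi R_++\pi(1-R_+)+(1-\pi)R_-=R.$$

Exchanging the classes gives $\mathbb E\widehat R_5=R$. Conditioning on $z$ shows that each SEE has the same mean as its DEE.

## 4. Main Results

Let $\hat g_i$ minimize $\widehat R_i$ over $\mathcal G$. The *Rademacher complexity* of $\mathcal G$ is

$$\mathfrak R_{n,q}(\mathcal G)=\mathbb E_{x_1,\dots,x_n\sim q}\,\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(x_i),$$

where the $\sigma_i$ are independent uniform signs. We assume that

$$\mathfrak R_{n,q}(\mathcal G)\le C/\sqrt n\tag{2}$$

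for the sample sizes and marginals used by the learners in question. Niu et al. (2016a) assume either equality in (2) for every $q$, or that $\mathcal G$ is a class of bounded hyperplanes. Both cases are covered (Section 5.3).

Fix $\delta\in(0,1)$ and any constant

$$\kappa\ge 2LC+\sqrt{2\ln(1/\delta)}.\tag{3}$$

With $a=\pi/\sqrt{n_+}$, $b=(1-\pi)/\sqrt{n_-}$ and $u=1/\sqrt{n_{\rm u}}$, define

$$V_1=\kappa(a+b),\qquad V_3=\kappa(2a+u),\qquad V_5=\kappa(2b+u),$$

$$V_2=\frac{\kappa\eta_{\rm pn}}{\sqrt{n_{\rm pn}}},\qquad V_4=\frac{\kappa\eta_{\rm pu}}{\sqrt{n_{\rm pu}}},\qquad V_6=\frac{\kappa\eta_{\rm nu}}{\sqrt{n_{\rm nu}}}.$$

We call $V_i$ *valid* if $R(\hat g_i)-R(g^*)\le V_i$ with probability at least $1-\delta$.

The bounds compared by Niu et al. (2016a) are exactly these, with $\kappa=4LC+\sqrt{2\ln(4/\delta)}$ for odd $i$ and $\kappa=4LC+\sqrt{2\ln(2/\delta)}$ for even $i$. For hyperplanes they use a larger $\kappa$. All these choices satisfy (3).

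**Theorem 1 (Main result 1).** *Assume (2). Then $V_1,V_3,V_5$ are valid, and $V_3,V_5$ strictly decrease with $n_{\rm u}$. Moreover,*

$$V_3<V_1\iff u<b-a,\qquad V_5<V_1\iff u<a-b.$$

*Let the sample sizes vary so that $n_+/n_{\rm u}\to0$ and $\rho=n_+/n_-$ stays bounded away from $\rho^*=\pi^2/(1-\pi)^2$. Then eventually $V_3<V_1$ whenever $\rho>\rho^*$, and $V_5<V_1$ whenever $\rho<\rho^*$.*

**Theorem 2 (Main result 2).** *Assume (2). Then $V_2,V_4,V_6$ are valid. Fix $n_+,n_-$, and consider $V_4$ on the range $\tau_{\rm pu}\le\tau^*_{\rm pu}=2\pi/(1+2\pi)$ and $V_6$ on the range $\tau_{\rm nu}\ge\tau^*_{\rm nu}=1/(3-2\pi)$. They are smallest at $\tau^*_{\rm pu}$ and $\tau^*_{\rm nu}$ respectively. If*

$$\pi/(2-\pi)\le\tau_{\rm pn}\le2\pi/(1+\pi),\tag{4}$$

*then $V_2<V_4$ and $V_2<V_6$ throughout these ranges.*

The original statement of Theorem 1 has the proviso $\rho\ne\rho^*$, and its proof treats $\rho$ as a constant. Niu et al. (2016b) impose the proviso on the limit of $\rho$. Our hypothesis includes both cases, whether $n_+,n_-$ stay fixed or grow, and does not require $\rho$ to converge.[^2] Theorem 2 needs none of the original conditions on limits of sample-size ratios. Like the originals, both theorems rank the bounds $V_i$ rather than the errors themselves.

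[^2]: It is not enough that $\rho\neq\rho^*$ at every term of a sequence. For $\pi=1/2$ and $(n_+,n_-,n_{\rm u})=(k+1,k,k^2)$, we have $|a-b|\le k^{-3/2}/4<u$, so $V_1$ is the smallest of the three bounds for every $k$.

## 5. Technical Details: Risk Bounds from a Single Induction

### 5.1. A bound for all learners

**Theorem 3.** *Let $\mathcal S_1,\dots,\mathcal S_k$ be independent samples, where $\mathcal S_j$ consists of $m_j$ i.i.d. pairs $(x,z)$ with $x\sim q_j$. Let $h:\mathbb R\times\{\pm1\}\to[0,1]$ be $L$-Lipschitz in its first argument, and let $c_1,\dots,c_k>0$. Suppose that*

$$\widehat R(g)=c_0+\sum_{j=1}^k\frac{c_j}{m_j}\sum_{(x,z)\in\mathcal S_j}h(g(x),z)$$

*has mean $R(g)$ for every $g\in\mathcal G$, and let $\hat g$ minimize it over $\mathcal G$. Then, with probability at least $1-\delta$,*

$$R(\hat g)-R(g^*)\le2L\sum_{j=1}^kc_j\mathfrak R_{m_j,q_j}(\mathcal G)+\sqrt{2\ln(1/\delta)\sum_{j=1}^k\frac{c_j^2}{m_j}}.\tag{5}$$

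Theorem 3 comes from the next lemma. An unmarked supremum is over $\mathcal G$, and expectations of random functions are taken pointwise.

**Lemma 4.** *Let $(f_1,v_1),\dots,(f_n,v_n)$ be independent pairs of random real functions on $\mathcal G$. Suppose that, for constants $\gamma_i$ and all $g,g'\in\mathcal G$,*

$$|f_i(g)|\le\gamma_i,\qquad f_i(g)-f_i(g')\le|v_i(g)-v_i(g')|.\tag{6}$$

*Put $D_n=\sum_{i\le n}(\mathbb Ef_i-f_i)$ and $W_n=2\sum_{i\le n}\sigma_iv_i$, with the signs independent of the pairs. Then, for every $\lambda>0$ and every bounded deterministic $A:\mathcal G\to\mathbb R$,*

$$\ln\mathbb E\,e^{\lambda\sup(A+D_n)}\le\lambda\,\mathbb E\sup(A+W_n)+\frac{\lambda^2}2\sum_{i\le n}\gamma_i^2.\tag{7}$$

### 5.2. PN, PU and NU learning

A DEE is the case $k=2$, $h=\ell$ of Theorem 3. An SEE is the case $k=1$, $c_1=\eta$, $h(t,z)=c_z\ell(t,z)/(\eta\tau_z)$; this $h$ is admissible because $c_z/(\eta\tau_z)\le1$.

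Since $(\sum_jc_j^2/m_j)^{1/2}\le\sum_jc_j/\sqrt{m_j}$, the bound (5) implies the bounds (13) and (15)–(19) of Niu et al. (2016a), even with their complexity terms halved. Under (2) and (3), its right-hand side is at most

$$\kappa\sum_{j=1}^k c_j/\sqrt{m_j},$$

which is $V_i$ for the $i$-th learner. Hence all six $V_i$ are valid.

### 5.3. On the function class

Let $\mathcal G=\{\langle w,\phi(\cdot)\rangle:\|w\|\le C_w\}$, where $\phi$ maps into a Hilbert space and $\|\phi(x)\|\le C_\phi$. By the Cauchy–Schwarz inequality and the orthogonality of the signs,

$$\mathfrak R_{n,q}(\mathcal G)\le\frac{C_w}n\,\mathbb E\Big\|\sum_i\sigma_i\phi(x_i)\Big\|\le\frac{C_w}n\Big(\sum_i\mathbb E\|\phi(x_i)\|^2\Big)^{1/2}\le\frac{C_wC_\phi}{\sqrt n}.$$

Thus (2) holds with $C=C_wC_\phi$. This standard computation (Bartlett & Mendelson, 2002) makes a separate deviation bound for hyperplanes unnecessary, as in Niu et al. (2016b).

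## 6. Proofs

**Proof of Lemma 4.** We induct on $n$. For $n=0$, both sides equal $\lambda\sup A$.

Let $n\ge1$. We may assume that the right-hand side of (7) is finite.[^3] Drop the index from $f_n,v_n,\sigma_n,\gamma_n$, and put

$$\bar f=\mathbb Ef,\qquad B=A+W_{n-1},\qquad F=\mathbb E\big[\sup(B+\bar f-f)\,\big|\,f\big].$$

Condition on $f$ and apply the induction hypothesis with $A+\bar f-f$ in place of $A$. This gives

$$\ln\mathbb E\,e^{\lambda\sup(A+D_n)}\le\ln\mathbb E\,e^{\lambda F}+\frac{\lambda^2}2\sum_{i<n}\gamma_i^2.\tag{8}$$

Since $|f|\le\gamma$ and $B$ is independent of $f$, the variable $F$ lies within $\gamma$ of the constant $\mu=\mathbb E\sup(B+\bar f)$. The function $\psi(\lambda)=\ln\mathbb E\,e^{\lambda F}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EF$. Its second derivative is the variance of $F$ under the law reweighted by $e^{\lambda F}$, which is at most $\gamma^2$ because $(F-\mu)^2\le\gamma^2$. Hence

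$$\ln\mathbb E\,e^{\lambda F}\le\lambda\,\mathbb EF+\lambda^2\gamma^2/2.\tag{9}$$

As $A+W_n=B+2\sigma v$, it remains by (8) and (9) to show that $\mathbb EF\le\mathbb E\sup(B+2\sigma v)$. Hold $B$ fixed, which is allowed since it is independent of $(f,v,\sigma)$, and split it into halves:

$$\begin{aligned}
\mathbb E\sup(B+\bar f-f)
&\le\sup(B/2+\bar f)+\mathbb E\sup(B/2-f)\\
&\le\mathbb E\big[\sup(B/2+f)+\sup(B/2-f)\big]\\
&\le\mathbb E\sup_{g,g'}\Big\{\tfrac12B(g)+\tfrac12B(g')+|v(g)-v(g')|\Big\}\\
&=\mathbb E\big[\sup(B/2+v)+\sup(B/2-v)\big]\\
&=\mathbb E\sup(B+2\sigma v).
\end{aligned}$$

The second line uses $\sup\mathbb E\le\mathbb E\sup$, and the third uses (6). In the fourth, the absolute value can be dropped because $g$ and $g'$ may be exchanged. Averaging over $B$ completes the induction. □

[^3]: The signs are averaged first, as in the definition of $\mathfrak R_{n,q}$. By convexity, $\mathbb E_\sigma\sup(A+W_k)$ is nondecreasing in $k$, starting from $\sup A$. So the expectations are well defined, and finiteness for $k=n$ implies finiteness for $k=n-1$. Adding a bounded function does not affect this.

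**Proof of Theorem 3.** List all observations as $(x_i,z_i)$, $i=1,\dots,n$. For an observation from $\mathcal S_j$, put

$$\gamma_i=\frac{c_j}{m_j},\qquad f_i(g)=\gamma_i\big[h(g(x_i),z_i)-h(g^*(x_i),z_i)\big],\qquad v_i(g)=L\gamma_i\,g(x_i).$$

Then (6) holds, and $\Gamma:=\sum_i\gamma_i^2=\sum_jc_j^2/m_j$. By unbiasedness and $\widehat R(\hat g)\le\widehat R(g^*)$,

$$R(\hat g)-R(g^*)=D_n(\hat g)+\widehat R(\hat g)-\widehat R(g^*)\le\sup D_n.$$

Taking the supremum separately over each sample gives

$$\mathbb E\sup W_n\le2L\sum_jc_j\mathfrak R_{m_j,q_j}(\mathcal G),$$

which we may assume finite. For $t>0$, Markov's inequality and Lemma 4, with $A=0$ and $\lambda=t/\Gamma$, give

$$\Pr\big(\sup D_n>\mathbb E\sup W_n+t\big)\le e^{\lambda^2\Gamma/2-\lambda t}=e^{-t^2/(2\Gamma)}.$$

Choose $t=\sqrt{2\Gamma\ln(1/\delta)}$. □

**Proof of Theorem 1.** Validity was shown in Section 5.2, and $u$ strictly decreases with $n_{\rm u}$. The two equivalences follow from

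$$V_3-V_1=\kappa\big(u-(b-a)\big),\qquad V_5-V_1=\kappa\big(u-(a-b)\big).$$

Finally,

$$\frac{b-a}u=(1-\pi)\sqrt{\frac{n_{\rm u}}{n_+}}\,\big(\sqrt\rho-\sqrt{\rho^*}\big).$$

This ratio has the sign of $\rho-\rho^*$. Under the hypotheses its absolute value tends to infinity, so it eventually exceeds $1$. □

**Proof of Theorem 2.** Validity was shown in Section 5.2. For $\tau_{\rm pu}\le\tau^*_{\rm pu}$ we have $\eta_{\rm pu}=2\pi/\tau_{\rm pu}$. Using $n_{\rm pu}=n_+/\tau_{\rm pu}$,

$$\Big(\frac{V_4}\kappa\Big)^2=\frac{4\pi^2}{n_+\tau_{\rm pu}}\ge\frac{2\pi(1+2\pi)}{n_+},$$

with equality exactly at $\tau^*_{\rm pu}$.

Put $r=\pi/\tau_{\rm pn}$ and $s=(1-\pi)/(1-\tau_{\rm pn})$, so that $\eta_{\rm pn}=\max\{r,s\}$. Condition (4) is equivalent to

$$r\le2-\pi,\qquad s\le1+\pi,\tag{10}$$

and its upper inequality also reads $1+\pi\le2r$. Thus $r^2\le2r$ and $s^2\le2r(1+\pi)$, whence

$$\Big(\frac{V_2}\kappa\Big)^2\le\frac{2r(1+\pi)}{n_{\rm pn}}=\frac{2\pi(1+\pi)}{n_+}<\Big(\frac{V_4}\kappa\Big)^2.$$

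Exchanging the classes replaces $(\pi,r,s,\tau_{\rm pu},V_4)$ by $(1-\pi,s,r,1-\tau_{\rm nu},V_6)$, and preserves $V_2$ and (10). This proves the claims about $V_6$. □

## 7. Conclusions

Both main results of Niu et al. (2016a) follow from one exponential-moment inequality, proved by one induction. The ghost sample, the Rademacher complexity of the loss class, the two-sided uniform deviation bounds and the union bounds are no longer needed. The symmetric condition enters only through unbiasedness, so Theorem 3 applies to any unbiased risk estimator of the same weighted form.
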